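# Sharp Multi-Sweep Recovery Thresholds for Triangle-Consistent Translation Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

TriDE, introduced by Chen, Wang and Shi, repairs pairwise translation directions by testing candidates against camera triangles. Its authors proved that one sweep is exact on $G(n,p)$ when the fraction $\theta$ of clean edges satisfies $np^2\theta^2\gtrsim\log n$. We determine the sharp threshold for repeated sweeps. For generic false candidates, and with one change to the reliability refresh, it is
$$np\theta\,s(np^2\theta)=\log n,$$
where $s$ is the survival probability of an explicit branching process. Above the threshold, $O(\log\log n)$ sweeps recover every direction. Below it, no choice of triangle weights or number of sweeps guarantees recovery. The required clean fraction drops from order $\sqrt{\log n/n}$ to $\log n/n$ on complete graphs, and from order $\sqrt{\log n/(nr^3)}$ to order $\log n/(nr^3)$ on random geometric graphs. Both rates are optimal among all estimators. We also find the sharp threshold for every fixed number of sweeps, and improve the exponent from $1/2$ to $2/3$ for adversarial candidates.

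## 1 Introduction

Global structure-from-motion locates all cameras at once from pairwise measurements. Once rotations are known, each edge of the viewing graph carries an estimate of the line through two camera centers. Repeated scene structure can make many of these estimates wrong, even when the matches on an edge still contain the right answer. TriDE [1] keeps a pool of candidates on each edge and selects the one most nearly coplanar with the neighboring directions.

The guarantee in [1] concerns one sweep. It asks every edge to close triangles with two clean edges, so the clean fraction enters quadratically. The algorithm, however, runs several sweeps, and repaired edges can repair others. Three things make this hard to analyze. A wrong candidate may have high point support. A sweep may overwrite a correct edge. Every sweep also reuses the same random graph.

Mathematically, the relevant object is the recursion
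$$R_0=R,\qquad R_{t+1}=\{ij\in E:\ ik,jk\in R_t\text{ for some }k\},\tag{1}$$
where $E$ is the set of observed edges and $R$ is the set of clean ones. We show that if edges inherit reliability from their triangles, then every edge of $R_t$ is correct after $t$ sweeps. No weighting rule can guarantee more. We then locate the phase transition of (1).

## 2 Related Work

The closest work is [1]. Its sufficient conditions are $np^2\theta^2\gtrsim\log n$ for Erdős–Rényi graphs and $nr^3\theta^2\gtrsim\log n$ for geometric graphs, where $\theta=1-q$ and $q$ is the weak-edge probability. We know of no stronger guarantee in that model. The model and the direction update below come from [1].

ShapeFit [2], LUD [3] and Cycle-Sync [4] have recovery guarantees for a small fraction of adversarial directions. They use neither candidate pools nor point supports, so those results are not comparable with ours. Passing reliability through cycles goes back to AAB [5] and CEMP [6]. Our refresh is a bottleneck version of that idea.

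If active edges stayed active, (1) would be triangle bootstrap percolation [7] in a random host graph. Korándi, Peled and Sudakov [8] found the threshold for a related process started from a star. Gravner and Kolesnik [9] treated bounded-degree initial graphs, and Cohen Antonir et al. [10] treated optimally chosen trees. These processes are monotone in time, and (1) is not. On the complete graph, (1) iterates the two-step graph of Exoo and Harary [13]. There our fixed-sweep threshold is essentially Bollobás's diameter threshold [11]; see also [12].

We borrow the use of moment estimates on triangulations from Luria and Peled [14], and the counting of witness graphs from [7, 15]. The intermediate-scale argument is due to Aizenman and Lebowitz [16].

The contributions are the following.

1. We characterize worst-case multi-sweep recovery by (1), and remove the candidate-separation hypothesis from the one-sweep theorem of [1].
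2. We find the sharp Erdős–Rényi threshold whenever $np^2\ge(3/2+\varepsilon)\log n$. When $np^2\gg\log n$, we also find it for each fixed number of sweeps.
3. We match the lower bound for arbitrary estimators when $p\gg1/\log n$, and match it up to a constant on geometric graphs.
4. We improve the exponent of [1] with no assumption on the false candidates.

## 3 Problem Setup

Let $G=(V,E)$ be a graph on $n\ge4$ cameras with locations $y_i\in\mathbb R^3$, no four coplanar. Directions are unit vectors up to sign. Write $g^\star_{ij}$ for the direction of $y_i-y_j$, write $\nu^\star_{ij,k}$ for the unit normal of the triangle $ijk$, and set
$$\operatorname{err}(c,g)=\sqrt{1-(c^\top g)^2}.$$

Each edge $e$ has an initial direction $g_e^{(0)}$, a finite pool $\mathcal C_e$ containing it, and unit correspondence normals $x_{e,1},\dots,x_{e,N_e}$. At a fixed scale $\sigma>0$, the point support of a direction is
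$$A_e(g)=\frac1{N_e}\sum_{r}\exp\Big(-\frac{\arcsin^2|g^\top x_{e,r}|}{2\sigma^2}\Big).$$
An input is *admissible* for a set $R\subseteq E$ of *anchors* if the following hold.

- **(A1) Exact anchors.** $g_e^{(0)}=g_e^\star$ for $e\in R$.
- **(A2) Initial support gap.** There are $0\le a_0<a_1\le a_2$ with $\Delta:=2a_1-a_2-a_0>0$ such that $A_e(g_e^{(0)})\in[a_1,a_2]$ on $R$ and $A_e(g_e^{(0)})\le a_0$ off $R$.
- **(A3) Recall.** $g_e^\star\in\mathcal C_e$ for every $e$.

These are the events that [1] derives from its hypotheses (E1)–(E3) and its sample-size conditions. Edges outside $R$ are called *weak*.

For $h\in\{1,2\}$, let $\kappa_h$ be the largest number in $[0,1]$ such that
$$\sum_{k\in K}|c^\top\nu^\star_{ij,k}|\ge\kappa_h\operatorname{err}(c,g^\star_{ij})\tag{2}$$
for all $ij\in E$, all $c\in\mathcal C_{ij}$ and all sets $K$ of $h$ common neighbors of $i$ and $j$. Since no four cameras are coplanar, $\kappa_2>0$ for arbitrary pools. We call an input *generic* if $\kappa_1>0$, that is, if no false candidate lies exactly in the plane of a true triangle on its edge. False candidates may still be consistent with one another.

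## 4 TriDE with Inherited Reliability

### 4.1 Triangle → Edge: direction selection

Each edge holds a direction $g_e^{(t)}$ and a reliability $A_e^{(t)}$, with $A_e^{(0)}=A_e(g_e^{(0)})$. Let $\mathcal N_{ij}^{(t)}$ be the set of common neighbors $k$ with $g_{ik}^{(t)}\times g_{jk}^{(t)}\ne0$. Let $\hat\nu_{ij,k}$ be this cross product, normalized. As in [1], all edges simultaneously choose $g_{ij}^{(t+1)}\in\mathcal C_{ij}$ to minimize
$$S_{ij}(c)=\sum_{k\in\mathcal N_{ij}^{(t)}}e^{\beta H_k}|c^\top\hat\nu_{ij,k}|,\qquad H_k=A_{ik}^{(t)}+A_{jk}^{(t)}.\tag{3}$$
If the sum is empty, the direction is kept.

### 4.2 Edge → Edge: reliability refresh

The *point refresh* of [1] sets $A_e^{(t+1)}=A_e(g_e^{(t+1)})$. Our multi-sweep guarantees hold for it under an additional condition.

- **(P) Persistent gap.** Every true direction has support in $[a_1,a_2]$, and every false candidate has support at most $a_0$.

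This condition is strong, since it lets each edge identify its direction alone. To avoid it, we use the *inherited refresh of order $h$*:
$$A_{ij}^{(t+1)}=\text{the $h$-th largest of the numbers }\min\{A_{ik}^{(t)},A_{jk}^{(t)}\},\quad k\in\mathcal N_{ij}^{(t)}.\tag{4}$$
The value is $0$ if there are fewer than $h$ such $k$. Under (4), a false candidate may have higher point support than the true direction.

### 4.3 Implementation and complexity

Rule (4) costs $O(1)$ per edge–triangle incidence, so the cost of a sweep keeps its order. It needs no knowledge of $R$ or of $a_0,a_1,a_2$. We run a prescribed number of sweeps, without early stopping. The recovery proofs also apply if each sweep uses a subpool containing the true direction.

## 5 Theory at a Glance

Formal statements and proofs are in Appendix A. Each observed edge is independently an anchor with probability $\theta$.

Consider the branching process with $Y_0=1$ in which each member of generation $t$ has $\mathrm{Poisson}(x^{2^t})$ children. Its survival probability satisfies
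$$s(x)=1-\exp\{-x\,s(x^2)\},$$
and it is positive exactly when $x>1$. Define $x_c>1$ and $\theta_c$ by
$$x_c\,s(x_c)=p\log n,\qquad \theta_c=\frac{x_c}{np^2}.\tag{5}$$

The main result, Theorem A.10, holds for $np^2\ge(3/2+\varepsilon)\log n$. If $\theta\ge(1+\varepsilon)\theta_c$, then $\log_2\log(np^2)+O_\varepsilon(1)$ sufficiently sharp sweeps recover every generic admissible input. If $\theta\le(1-\varepsilon)\theta_c$, some such input is never recovered, whatever the triangle weights.

The formula has a simple reading. A camera starts with about $np\theta$ anchors. Each founds a line of correct edges at that camera, which survives with probability $s(np^2\theta)$. Every camera needs a surviving line.

**Table 1.** Required anchor fraction $\theta=1-q$. Pools are generic except in the last row.

| Model | One sweep [1] | This paper | Matching lower bound |
|---|---|---|---|
| Complete graph | $C\sqrt{\log n/n}$ | $\log n/n$ | sharp, all estimators |
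| $G(n,p)$, $p\gg1/\log n$ | $C\sqrt{\log n/(np^2)}$ | $\log n/(np)$ | sharp, all estimators |
| $G(n,p)$, $p\asymp1/\log n$ | same | $x_c/(np^2)$ | sharp, all weights |
| $G(n,p)$, $p\ll1/\log n$ | same | $1/(np^2)$ | sharp, all weights |
| $G(n,p)$, $T$ sweeps | same | $(np^2\log(n^2p))^{2^{-T}}/(np^2)$ | sharp, all weights |
| 3D geometric graph | $C\sqrt{\log n/(nr^3)}$ | $C\log n/(nr^3)$ | up to $C$, all estimators |
| $G(n,p)$, adversarial pools | $C\sqrt{\log n/(np^2)}$ | $C(np^2)^{-2/3}\log(np^2)$ | none proved |

For example, the four sweeps used in [1] need an anchor fraction of only about $(2\log n)^{1/16}n^{-15/16}$ on the complete graph. In the random-location setting of Lemma A.6, with pools of polynomial size, $\beta=O(\Delta^{-1}\log n)$ suffices throughout.

## 6 Conclusion and Limitations

Repeated sweeps turn the quadratic dependence on the clean fraction into a linear one, and their threshold can be computed exactly. Like [1], we assume exact anchors and exact candidate recall. We also use a zero degeneracy threshold and let $\beta$ grow with $n$. The lower bounds are worst-case over admissible inputs. For $p=O(1/\log n)$, they concern the selection rule (3) and do not constrain global solvers. The optimal threshold for adversarial pools remains open, and we have not tested (4) on images.

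## Appendix A. Theory: Exact Direction Recovery over Many Sweeps

Section A.1 fixes notation, and Section A.2 reduces recovery to (1). Section A.3 contains the probabilistic and counting lemmas. Sections A.4 and A.5 prove the phase transitions.

### A.1 Multi-sweep model and notation

"Whp" means with probability tending to one. In the Erdős–Rényi model we write
$$D=np^2,\qquad x=np^2\theta.$$

**Propagated sets.** Define $R_t^h$ by (1), but requiring at least $h$ cameras $k$. Thus $R_t=R_t^1$. These sets increase with $E$ and $R$. If every edge lies in at least $h$ triangles and $R_t^h=E$, then equality persists at all later times.

**Certificates.** Let $L=2^T$. The graph $P_T$ has *positions* $0,\dots,L$ as vertices. Its edges join the ends of each dyadic interval $[b2^t,(b+1)2^t]\subseteq[0,L]$. Edges of length one are *sides*, and $\{0,L\}$ is the *base*.

An interior position $u$ that is an odd multiple of $2^t$ has two *parents*, $u\pm2^t$. Each non-base edge joins a position to one of its parents. Since $P_T$ is outerplanar, any two positions have at most two common neighbors.

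A *certificate of depth $T$* for $ij$ is a map $w:\{0,\dots,L\}\to V$ with $w_0=i$ and $w_L=j$ that sends all edges into $E$ and all sides into $R$. By induction, $ij\in R_T$ exactly when such a certificate exists. A certificate is *simple* if it is injective. A pair is *spanned* if some injective map meets all these requirements except possibly the one on the base.

**Independent variables.** We represent $(E,R)$ in two ways.

- Each pair has independent Bernoulli variables of means $p$ and $\theta$. It is an edge if the first is one, and an anchor if both are.
- Alternatively, $E=R\cup F$, where $R\sim G(n,p\theta)$ and $F\sim G(n,\tilde p)$ are independent and $\tilde p=p(1-\theta)/(1-p\theta)$.

Harris's inequality says that decreasing events of independent variables are positively correlated. We use Janson's inequality [17, Theorem 2.18(ii)] in the following form. Take a finite family of equally likely events, each requiring a nonempty set of independent Bernoulli variables to equal one. For two independent uniform members of the family, let $\Xi$ be the reciprocal of the probability that all their shared variables equal one. Set $\Xi=0$ if they share none. Then
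$$\mathbb P(\text{no event occurs})\le\exp(-1/\mathbb E\,\Xi).\tag{6}$$

### A.2 Deterministic exact recovery

**Lemma A.1 (Exact selection).** Fix an edge $ij$ and a sweep, and drop their indices. Let $\mathcal G\subseteq\mathcal N$ be a nonempty set of witnesses whose two edges are currently correct. Suppose that $H_k-H_l\ge\Delta$ for all $k\in\mathcal G$ and $l\in\mathcal N\setminus\mathcal G$, and that
$$\sum_{k\in\mathcal G}|c^\top\nu_k^\star|\ge\kappa\operatorname{err}(c,g^\star)\quad\text{for all }c\in\mathcal C.$$
If $g^\star\in\mathcal C$, $\beta\ge0$ and $|\mathcal N\setminus\mathcal G|e^{-\beta\Delta}<\kappa$, then $g^\star$ is the unique minimizer of (3).

*Proof.* Decomposing $g^\star$ along $c$ and $c^\perp$ gives $|\nu^\top g^\star|\le|\nu^\top c|+\operatorname{err}(c,g^\star)$ for every unit vector $\nu$. For $k\in\mathcal G$ we have $\hat\nu_k=\pm\nu_k^\star\perp g^\star$. With $H_+=\min_{\mathcal G}H_k$, it follows that
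$$S(c)-S(g^\star)\ge e^{\beta H_+}\big(\kappa-|\mathcal N\setminus\mathcal G|e^{-\beta\Delta}\big)\operatorname{err}(c,g^\star).\qquad\square$$

**Corollary A.2 (Separation is unnecessary).** The deterministic theorem of [1] bounds the one-sweep error by $\frac{1-a}{a\,c_{\rm wd}}e^{-\beta\Delta}$. Whenever this bound is below one, the error is zero, with no candidate separation.

*Proof.* The other hypotheses of that theorem give $|\mathcal G|\ge a|\mathcal N|$ and the assumptions of Lemma A.1 with $\kappa=c_{\rm wd}|\mathcal G|$. $\square$

**Theorem A.3 (Deterministic multi-sweep recovery).** Take an admissible input with $\kappa_h>0$, and let $\beta\ge\Delta^{-1}\log(n/\kappa_h)$. With the inherited refresh of order $h$, every edge of $R_t^h$ is correct after $t$ sweeps. Under (P), the same holds with the point refresh.

*Proof.* For (4), we prove by induction that edges in $R_t^h$ are correct and have reliability in $[a_1,a_2]$, while all others have reliability at most $a_0$. The case $t=0$ is (A1)–(A2).

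Fix $ij$, and let $\mathcal G$ be the set of $k$ with $ik,jk\in R_t^h$. These witnesses belong to $\mathcal N^{(t)}_{ij}$ and have $H_k\ge2a_1$. All others have $H_k\le a_2+a_0=2a_1-\Delta$. If $|\mathcal G|\ge h$, then (2) and Lemma A.1 show that $ij$ becomes correct. The minimum in (4) lies in $[a_1,a_2]$ for $k\in\mathcal G$ and is at most $a_0$ otherwise. This completes the induction.

Under (P) and the point refresh, the correct edges are exactly those with reliability in $[a_1,a_2]$, and the rest have reliability at most $a_0$. The same argument shows that an edge with $h$ correct–correct witnesses is correct after the next sweep. Induction gives the claim. $\square$

**Proposition A.4 (Self-consistent decoys).** Suppose every edge lies in a triangle. There is a generic admissible input satisfying (P) on which, for arbitrary positive weights in (3), every edge outside $R_t$ is wrong after $t$ sweeps.

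*Proof.* Choose a unit vector $\nu$ that is orthogonal to no true direction and parallel to no true triangle normal. Choose a unit vector $z\perp\nu$ that is orthogonal to no true triangle normal. For small $\delta>0$, place decoy cameras at $iz+\delta i^2(\nu\times z)$, for $1\le i\le n$. Their directions are
$$c_{ij}\propto z+\delta(i+j)(\nu\times z).$$
Set $\mathcal C_e=\{g_e^\star,c_e\}$ and initialize weak edges at $c_e$. This input is generic for small $\delta$.

If both edges of a witness hold decoys, its normal is $\pm\nu$. Then $c_{ij}$ has residual zero and $g^\star_{ij}$ has positive residual. If $ik$ is correct and $jk$ holds its decoy, the normal tends to $g^\star_{ik}\times z/\|g^\star_{ik}\times z\|$ as $\delta\to0$. The residual of $c_{ij}$ tends to zero, while that of $g^\star_{ij}$ has a positive limit. For small $\delta$, therefore, every edge without a correct–correct witness selects its decoy. The claim about $R_t$ follows by induction.

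Finally, give each edge $N$ copies of each of two normals spanning $(g_e^\star)^\perp$, together with two normals spanning $c_e^\perp$. As $N\to\infty$, true supports tend to one and decoy supports have limits below one. Thus (A2) and (P) hold for large $N$. $\square$

We say that $T$ sweeps *succeed* on $(G,R)$ if, for every generic admissible input, the procedures of Theorem A.3 with $h=1$ are exact from sweep $T$ onward. They *fail* if some generic admissible input has a wrong edge after sweep $T$ for every choice of positive weights. When every edge lies in a triangle, we have shown that **$T$ sweeps succeed if $R_T=E$ and fail otherwise**.

**Proposition A.5 (A camera without anchors).** If some non-isolated camera meets no anchor, then no estimator is exact on all generic admissible inputs for $(G,R)$.

*Proof.* Move that camera slightly to a generic position. On its edges, put both the old and the new direction in the pool, with two orthogonal normals for each. On every other edge use the true direction and two such normals. Give each weak edge a generic initial direction and add it to the pool. Initial supports equal one on anchors and are below one elsewhere. The same data are then generic and admissible for both configurations, whose directions differ. $\square$

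### A.3 Probabilistic ingredients

#### A.3.1 Candidate margins

**Lemma A.6.** Let the locations be i.i.d. with a bounded, compactly supported density. Whp $\kappa_2\ge n^{-5}$ for all pools simultaneously. Suppose also that pools have size at most $B$, and that $\mathcal C_{ij}$ is independent of each other location $y_k$ given $(y_i,y_j)$. Then whp $\kappa_1\ge1/(Bn^4)$.

*Proof.* For $c\ne g_{ij}^\star$, let $\Pi$ be the plane through $y_i,y_j$ parallel to $c$. The ratio $|c^\top\nu^\star_{ij,k}|/\operatorname{err}(c,g^\star_{ij})$ is the sine of the angle between $\Pi$ and the plane $ijk$. If this sine is at most $u$, then $y_k$ is within $O(u)$ of $\Pi$, which has probability $O(u)$. A union bound over $Bn^3$ choices proves the second claim.

The same estimate shows that whp any two planes $ijk$ and $ijl$ meet at an angle with sine at least $n^{-5}$. The first claim follows from $|\sin\alpha|+|\sin\alpha'|\ge|\sin(\alpha-\alpha')|$. $\square$

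#### A.3.2 Overlaps of simple certificates

Two injective maps $w,w'$ with the same ends have an *overlap* $\phi$. This is the partial injection of interior positions defined by $w'_u=w_{\phi(u)}$. Let $S$ be its domain, and extend $\phi$ by fixing $0$ and $L$.

Put $v=|S|$. Let $e$ count the non-base edges that $\phi$ sends to edges, and let $a$ count the sides that it sends to sides. Set $d=2v-e$ and $f=v-a$, and define
$$\operatorname{wt}(\phi)=n^{-v}p^{-e}\theta^{-a}=x^{-a}p^{d}D^{-f}.\tag{7}$$

**Lemma A.7 (Overlap sums).** Fix $\varepsilon>0$. Suppose $D\ge\log n$, $x\ge1+\varepsilon$ and $2\le L=2^T=O(\log D)$. Let $z_0=1/x$ and $z_{t+1}=z_t^2+1/D$. The nonempty overlaps form three classes.

- **(I)** $d=0$, with total weight $Dz_{T-1}^2$.
- **(II)** $d\ge1$ and $f=0$, with total weight $O_\varepsilon(p/x)$. Each is the identity on an initial and a final interval of positions.
- **(III)** $d,f\ge1$, with total weight $O(\log^{-2}n)$.

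If $\Gamma$ is the sum of the three totals, a given pair is unspanned with probability at most $\exp(-(1-o(1))/\Gamma)$. There is $T_0=\log_2\log D+O_\varepsilon(1)$ for which class (I) has weight at most $(1+o(1))/D$.

*Proof.* The number $d\ge0$ counts the edges from positions in $S$ to their parents that are not sent to edges. The $a$ preserved sides divide $S\cup\{0,L\}$ into $f+2$ runs. On each run, injectivity makes $\phi$ a translation or a reflection. If $f=-1$, then $\phi$ is the full identity and $d=0$. So the three classes are exhaustive.

*Class (I).* Here $S\cup\{0,L\}$ contains the parents of each position in $S$. Proceed from coarse positions to fine ones, and suppose the ancestors of $u\in S$ are fixed. Then $\phi(u)$ is a common neighbor of the parents of $u$. Any such neighbor other than $u$ is an ancestor, so $\phi(u)=u$.

Let $Z_t$ be the sum of $D^{-v}\theta^{-a}$ over parent-closed sets in an interval of length $2^t$, including the empty set. Splitting on whether the midpoint is present gives $Z_0=1/\theta$ and $Z_{t+1}=1+Z_t^2/D$. Hence $Z_t=Dz_t$, and the class has weight $Z_T-1=Dz_{T-1}^2$.

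*Class (II).* There are two runs, containing $0$ and $L$, and $\phi$ is the identity on both. The total weight is at most $p\sum_{v\ge1}(v+1)x^{-v}=O_\varepsilon(p/x)$.

*Class (III).* Specifying the runs shows that at most $L^2(2L^3)^f$ overlaps have a given $f$. If $D\ge\log^7n$, their total weight is at most
$$L^2\sum_{f\ge1}(2L^3/D)^f=O(\log^{-2}n).$$
If $D<\log^7n$, specify $\phi$ from coarse to fine. A position outside $S$ needs no image. A position with both parent edges preserved has at most two possible images. At most $d$ positions remain, each with at most $L$ possible images. So at most $4^LL^d$ overlaps have a given $d$. Now $L=O(\log\log n)$ and $p=n^{-1/2+o(1)}$, so the total weight is at most $4^L\sum_{d\ge1}(Lp)^d=n^{-1/2+o(1)}$.

*The probability bound.* Two uniform injective maps have overlap $\phi$ with probability at most $(n-L)^{-v}=(1+o(1))n^{-v}$. In that case $\Xi\le p^{-e}\theta^{-a}$. Apply (6).

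*Choice of $T_0$.* While $z_t\ge D^{-1/3}$, we have $z_{t+1}\le(1+D^{-1/3})z_t^2$. For large $n$ this gives $z_t\le(1+\varepsilon/2)^{-2^t}$. Let $t_0$ be the least integer with $(1+\varepsilon/2)^{2^{t_0}}>D^{1/3}$. Then $z_t<D^{-1/3}$ for some $t\le t_0$. All later terms are at most $2D^{-2/3}$, so $z_{t_0+2}\le D^{-1}+4D^{-4/3}$. Take $T_0=t_0+3$. $\square$

#### A.3.3 Counting all certificates

A lower bound must also handle certificates that reuse cameras, at unbounded depth. The *trace* of a certificate is the pair $(W,W_0)$, where $W$ is the image of $P_T$ and $W_0$ is the image of its sides. If $W$ has $m$ vertices, define the parameters $d,f$ of the trace by
$$|E(W)|=2m-3+d,\qquad |E(W_0)|=m-1+f.$$

**Lemma A.8 (Few traces).** Always $d,f\ge0$, and $d+f\ge1$ for a non-simple certificate. For each $\delta>0$ there is $K$ such that, over all depths, at most
$$e^{\delta m}K^{d+f+1}m^{2d}$$
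isomorphism classes of traces have parameters $(m,d,f)$.

*Proof.* **Step 1: a crude count.** Call a graph without isolated vertices *linked* if any two edges are joined by a sequence of edges in which consecutive ones lie in a common triangle. Both $P_T$ and $W$ are linked.

Build a linked graph from one of its edges, using a queue of edges. For the next edge in the queue, add its missing common neighbors one at a time, *attaching* each to both ends. After each new vertex, add its remaining edges to present vertices, and call these edges *extra*. Every added edge joins the queue. Linkedness ensures that all vertices are reached.

A graph with $m$ vertices and $2m-3+d$ edges has exactly $d$ extra edges, so $d\ge0$. It is determined by its extra edges and by the number of vertices added at each queue entry. Hence there are at most
$$2^{3m+d}m^{2d}\tag{8}$$
such linked graphs up to isomorphism.

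**Step 2: few turns.** We claim that at most $6d$ vertices of $W$ have a cycle in their neighborhood. Attaching a vertex creates no such cycle. An extra edge $bb'$ changes only the neighborhoods of $b$, $b'$ and their current common neighbors.

Let $o$ be such a common neighbor that meets no extra edge. It was not attached to both $b$ and $b'$, since $bb'$ would then predate it. So $b$ or $b'$ was attached to $o$, where the ends of the initial edge count as attached to each other. This leaves at most four choices of $o$ per extra edge. Adding the ends of the extra edges proves the claim.

Say that the walk $w_0,\dots,w_L$ *turns* at $w_u$ if $w_{u-1}=w_{u+1}$. If $u$ is an odd multiple of $2^t$, its neighbors in $P_T$ form the path
$$u-1,\ u-2,\ u-4,\ \dots,\ u-2^t,\ u+2^t,\ \dots,\ u+2,\ u+1$$
of odd length $2t+1$. A turn maps this path to a closed odd walk in the neighborhood of $w_u$, which therefore contains a cycle. Thus turns occur at no more than $6d$ vertices.

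Since $W_0$ is connected and spanning, $f\ge0$. If $d=f=0$, then $W_0$ is a tree and the walk never turns, so it is injective.

**Step 3: long simple stretches.** Call a vertex *special* if it is a turning vertex, an end of the walk, or has degree at least three in $W_0$. Every leaf of $W_0$ is of one of the first two kinds. Since $\sum(\deg_{W_0}-2)=2f-2$, at most $6d+2f$ vertices have degree at least three. The special vertices therefore cut $W_0$ into at most $J:=12(d+f+1)$ segments.

The walk cannot stop or turn inside a segment, so it traverses each segment completely. Fix one traversal of each. The map $w$ is injective on the set of interior positions of these traversals.

**Step 4: compression.** Fix a power of two $\ell\ge2$. A *large block* is a dyadic interval of length $\ell^2$ consisting of interior positions of one chosen traversal. The number $b$ of large blocks satisfies
$$m-1-2\ell^2J\le b\ell^2\le m.$$
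Their images are edge-disjoint and have $2\ell^2-1$ edges each. The number $r$ of other edges of $W$ therefore satisfies
$$r\le d+4\ell^2J+b\le5\ell^2J+m/\ell^2.$$

Split each large block into $\ell$ *small blocks* of length $\ell$. All but at most $2r$ small blocks have no interior vertex on one of those $r$ edges. Delete the interiors of all such small blocks, finest positions first. Each deletion removes a vertex of degree two that lies in a triangle. This preserves linkedness and $d$. The remaining graph has at most
$$m-(\ell-1)(b\ell-2r)\le m_*:=3m/\ell+13\ell^3J$$
vertices.

Two bits per remaining edge recover the trace: whether the edge is in $W_0$, and whether it is the base of a deleted block. Summing (8) over the possible numbers of remaining vertices gives at most $2^{7m_*+3d+1}m^{2d}$ traces. Choose $\ell$ with $2^{21/\ell}\le e^\delta$. $\square$

A *copy* of a trace is an embedding with $W\subseteq E$ and $W_0\subseteq R$. The expected number of copies of a given trace is at most
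$$n^mp^{2m-3+d}\theta^{m-1+f}=\frac np\,x^{m-1}p^d\theta^f.\tag{9}$$

#### A.3.4 Survival at a camera

We first check that (5) is well defined. The function $s$ is nondecreasing, and $s(1)=0$ by extinction of a critical branching process. For $x>1$,
$$s(x)\ge\prod_{t\ge0}(1-e^{-x^{2^t}})>0,\qquad 0\le\mathbb P(Y_t>0)-s(x)\le\sum_{u\ge t}e^{-x^{2^u}}.$$
So $s$ is continuous on $(1,\infty)$ and tends to one at infinity. As an infimum of continuous functions it is upper semicontinuous, hence also continuous at $1$. Thus $xs(x)$ increases continuously and strictly from $0$ to $\infty$ on $[1,\infty)$. Since the offspring means diverge, we also have $\mathbb P(Y_t\ge K)\to s(x)$ for every $K\ge1$ and $x>1$.

Suppose now that $p\log n\to\gamma\in(0,\infty)$ and $x\to x_0\in(0,\infty)$. Fix $t$, and put $\ell=2^t$ and $\Lambda=\lceil(\log n)^{2\ell+1}\rceil$. Explore $R$ breadth-first from a camera $i$ to depth $\ell$. Each vertex of smaller depth tests its pairs with the first $n-\Lambda$ undiscovered vertices. Abort if a vertex has more than $\log^2n$ children, which has probability $n^{-\omega(1)}$. Otherwise the tree has fewer than $\Lambda$ vertices.

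Reveal $F$ inside the tree. A vertex at depth $\ell$ is *reached* if its tree path has all its dyadic chords, including the base, in $F$. Each reached vertex is joined to $i$ in $R_t$.

**Lemma A.9 (Local survival).**

1. If $x_0s(x_0)>\gamma$, then for every $K$ there is $t$ such that at least $K\log n$ vertices are reached with probability $1-o(1/n)$.
2. If $x_0s(x_0)<\gamma$, there are $t$ and $\delta>0$ such that, with probability at least $n^{-1+\delta}$, no simple certificate of depth $t$ starts at $i$.

*Proof.* Unless the exploration aborts, it agrees with a Galton–Watson tree with offspring law $\mathrm{Bin}(n-\Lambda,p\theta)$ and independent chords of probability $\tilde p\sim p$. In this tree, let $N_u$ count the reached vertices at depth $2^u$. Then $(N_u)$ is a branching process. A member of generation $u$ has $\mathrm{Bin}(N_u',\tilde p)$ children, where $N_u'$ is an independent copy of $N_u$. Hence
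$$\mathbb EN_{u+1}=\tilde p\,(\mathbb EN_u)^2,$$
$$\operatorname{Var}N_{u+1}\le\mathbb EN_u\big(\tilde p\,\mathbb EN_u+\tilde p^2\operatorname{Var}N_u\big)+(\tilde p\,\mathbb EN_u)^2\operatorname{Var}N_u.$$
By induction, $\tilde p\,\mathbb EN_u\to x_0^{2^u}$ and $\operatorname{Var}N_u=O(1/p)$. The offspring law therefore converges to $\mathrm{Poisson}(x_0^{2^u})$. So the children of the root contribute i.i.d. amounts to $N_t$, each converging in law to $Y_t$. For fixed $K'\ge1$, the number of children contributing at least $K'$ is binomial with mean
$$\big(x_0\,\mathbb P(Y_t\ge K')/\gamma+o(1)\big)\log n.\tag{10}$$

For part 1, fix $\rho$ with $1<\rho<x_0s(x_0)/\gamma$. By Chernoff's bound, there is $\delta>0$ such that a binomial variable of mean at least $\rho\log n$ is below $\delta\log n$ with probability $o(1/n)$. Take $K'=\lceil K/\delta\rceil$, and then take $t$ large in (10).

For part 2, take $K'=1$ and $t$ with $\rho':=x_0\mathbb P(Y_t>0)/\gamma<1$. Then $\mathbb P(N_t=0)=n^{-\rho'+o(1)}$. At most $2\Lambda^2$ untested pairs lie inside the tree or meet a vertex of depth less than $\ell$. Except with probability $n^{-1+o(1)}$, none is an anchor. In that case every simple certificate from $i$ is the tree path to a reached vertex. $\square$

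### A.4 Erdős–Rényi phase transition

**Theorem A.10 (Sharp multi-sweep threshold).** Fix $\varepsilon\in(0,1)$. Let $G\sim G(n,p)$ with $np^2\ge(3/2+\varepsilon)\log n$, and let each edge independently be an anchor with probability $\theta$. Define $\theta_c$ by (5).

- **(a)** If $\theta\ge(1+\varepsilon)\theta_c$, then whp $\log_2\log(np^2)+O_\varepsilon(1)$ sweeps succeed.
- **(b)** If $\theta\le(1-\varepsilon)\theta_c$, then whp $T$ sweeps fail for every $T$.

Here $\theta_c\sim1/(np^2)$ if $p\log n\to0$, and $\theta_c\sim\log n/(np)$ if $p\log n\to\infty$. In the latter case, under (b), whp no estimator is exact on all generic admissible inputs.

*Proof.* The asymptotics of $\theta_c$ follow from the properties of $s$. Since $\log(n^2p)=\frac32\log n+\frac12\log D$, for large $n$ we have
$$D\ge(1+\varepsilon/2)\log(n^2p).\tag{11}$$
In particular, whp every edge lies in a triangle. It therefore suffices to decide whether $R_T=E$. By monotonicity we may take $\theta=(1\pm\varepsilon)\theta_c$. By passing to subsequences, we may assume that $p\log n\to\gamma\in[0,\infty]$.

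**Part (a), $\gamma=0$.** Lemma A.7 at depth $T_0$ gives $\Gamma\le(1+o(1))/D+o(1/\log n)$. By (11), a pair is unspanned with probability at most $(n^2p)^{-1-\varepsilon/3}$. This event is independent of whether the pair is an edge. Hence $\mathbb E|E\setminus R_{T_0}|\to0$.

**Part (a), $0<\gamma<\infty$.** Here $x\to x_0$ with $x_0s(x_0)>\gamma$. Let $M=\lceil K\log n\rceil$ for a large constant $K$, so that $pM\ge1$. By Lemma A.9, there is a fixed $\ell=2^t$ for which whp every exploration reaches at least $M$ vertices.

Condition on the explorations from $i$ and $j$. Suppose that their trees are disjoint, and fix $M$ reached vertices in each. Put $L=2^{T_0}$, which exceeds $4\ell$ for large $n$. Consider the injective maps $w$ whose first and last $\ell$ steps are tree paths to the chosen vertices, and whose *middle* positions $\ell<u<L-\ell$ avoid both trees. Require the remaining sides to be in $R$ and the remaining non-base chords to be in $F$. None of these variables has been revealed.

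Suppose two such maps share $\iota\in\{0,1,2\}$ of the chosen vertices and $v$ middle vertices. Suppose they share $e$ required edges, of which $a$ are sides in both. Since $(\tilde p/p)^{2L}\to1$, this pattern contributes at most
$$(1+o(1))M^{-\iota}n^{-v}p^{-e}\theta^{-a}$$
to $\mathbb E\,\Xi$.

Extend the pattern to an overlap $\phi$ by the identity on each of the $\iota$ shared tree paths. Different patterns give different overlaps. Each shared path adds $\ell$ positions, $\ell$ sides and $2\ell-1$ edges, which multiplies (7) by $p/x^\ell$. The contribution is therefore at most
$$(1+o(1))\Big(\frac{x^\ell}{pM}\Big)^{\iota}\operatorname{wt}(\phi).$$
The prefactor is bounded, so classes (I) and (III) contribute $o(1/\log n)$. In class (II) we have $\iota\ge1$ and $\operatorname{wt}(\phi)\le p\,x^{-v-\iota\ell}$, and at most $v+3$ patterns have a given $v$. This class contributes at most
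$$\frac{1+o(1)}M\sum_{v\ge0}(v+3)x^{-v}\le\frac{C_\varepsilon}M,$$
where $C_\varepsilon$ does not depend on $\ell$. For $K\ge4C_\varepsilon$, inequality (6) shows that $ij$ is unspanned with conditional probability at most $n^{-3}$.

Thus whp $R_{T_0}$ contains every edge whose ends have disjoint trees. Whp all anchor degrees are at most $\log^2n$, so each tree meets only $(\log n)^{O(1)}$ others. Whp every pair also has at least $D/2=n^{1-o(1)}$ common neighbors. Hence $R_{T_0+1}=E$.

**Part (a), $\gamma=\infty$.** Since $x_c\ge p\log n$, we may lower $\theta$ until $np\theta=(1+\varepsilon)\log n$. Delete weak edges independently to obtain $E'\sim G(n,\gamma'/\log n)$ with the same anchors. Its parameter is $x'=(1+\varepsilon)\gamma'$. For a large constant $\gamma'$, we have $x's(x')>\gamma'$, so the previous case recovers $E'$. Whp every pair has a common neighbor in $E'$, and one more sweep recovers $E$.

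**Part (b), $\gamma=\infty$.** Now $np\theta\le(1-\varepsilon/2)\log n$ for large $n$. Whp $R\sim G(n,p\theta)$ has an isolated vertex and $G$ has none [17]. Apply Proposition A.5. That camera also meets no edge of any $R_t$.

If $\gamma=0$, then $x\le1-\varepsilon/2$ for large $n$. In that case apply Lemma A.8 with $\delta$ defined by $e^{2\delta}(1-\varepsilon/2)=1$. After passing to a further subsequence, two cases remain.

**Part (b), $p\le\log^{-3}n$.** Let $M=\lceil3\delta^{-1}\log n\rceil$. For $m\le2M$, both $Km^2p$ and $K\theta$ tend to zero. Summing (9) with Lemma A.8, the expected number of copies of traces with $m$ vertices is $O((n/p)e^{-\delta m})$. So whp there is none with $M<m\le2M$.

If a certificate uses more than $M$ cameras, take a minimal dyadic interval whose image has more than $M$. Each half uses at most $M$, so this interval is a certificate using at most $2M$. Hence whp every certificate, of any depth, uses at most $M$ cameras. The expected number of edges in copies of such traces is
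$$O\Big(\frac np\sum_m m^2e^{-\delta m}\Big)=O(n/p)=o(n^2p).$$
By Markov's inequality, whp $\bigcup_tR_t$ contains only a vanishing fraction of $E$.

**Part (b), $p>\log^{-3}n$ and $\gamma<\infty$.** If $\gamma>0$, choose $t$ by Lemma A.9(2). If $\gamma=0$, choose the least $t$ with $x^{2^t}/p\le1/2$. This quantity bounds the expected number of simple certificates of depth $t$ from a given camera. In both cases $L:=2^t=O(\log\log n)$. Moreover, for some $\delta'>0$, with probability at least $n^{-1+\delta'}$ no simple certificate of depth $t$ starts at a given camera $i$.

Since $\theta\le p$, Lemma A.8 and (9) bound the expected number of copies of non-simple depth-$t$ traces containing $i$ by
$$\sum_{m\le L}\frac{Km\,e^{\delta m}x^{m-1}}p\sum_{d+f\ge1}(Km^2p)^d(K\theta)^f=O\Big(\sum_{m\le L}m^3e^{\delta m}x^{m-1}\Big)=O(1).$$
When $\gamma>0$, the depth is fixed and any $\delta$ will do. Each copy has probability at most $\theta\le1/2$. By Harris's inequality, all are absent with probability bounded away from zero.

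Call $i$ *dead* if it meets no edge of $R_t$. A second use of Harris's inequality gives
$$\pi:=\mathbb P(i\text{ is dead})\ge c\,n^{-1+\delta'}.$$

Let $X$ count the dead cameras. Whether $i$ is dead is determined by exploring its full ball $B_i$ of radius $L+1$ in $R$ and revealing $F$ inside it. Except with probability $n^{-\omega(1)}$, all anchor degrees are at most $\log^4n$, and so all such balls have size $n^{o(1)}$.

Resample the variables revealed from $i$. The new configuration has the original law and is independent of that exploration. A camera whose new ball avoids $B_i$ has the same exploration in both configurations. Only $n^{o(1)}$ new balls meet $B_i$. Therefore
$$\mathbb E\big[X\mathbf 1_{\{i\text{ dead}\}}\big]\le\pi\,(n\pi+n^{o(1)})+n^{-\omega(1)}.$$
So $\mathbb EX^2\le(1+o(1))(\mathbb EX)^2$, and whp a dead camera exists. It meets no edge of $R_u$ for any $u\ge t$. Since the state $E$ would persist once reached, it is never reached. $\square$

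**Theorem A.11 (A fixed number of sweeps).** Fix $T\ge1$ and $\varepsilon\in(0,1)$. Suppose $np^2/\log n\to\infty$, and put
$$\lambda=\frac{(np^2\theta)^{2^T}}{np^2}.$$
Whp $T$ sweeps succeed if $\lambda\ge(1+\varepsilon)\log(n^2p)$, and fail if $\lambda\le(1-\varepsilon)\log(n^2p)$.

For $T=1$ no refresh is involved. This identifies the sharp constant in the one-sweep condition of [1] for generic pools.

*Proof.* By monotonicity, take $\lambda=(1\pm\varepsilon)\log(n^2p)$. Put $L=2^T$. Then $x\to\infty$, $\theta\to0$ and $x^{L/2}=\sqrt{D\lambda}=o(D)$. Hence $z_t\sim x^{-2^t}$ for $t<T$. Also $x\ge D^{1/L}$ gives $p/x\le n^{-1/L}$. Lemma A.7 yields $\Gamma=(1+o(1))/\lambda$, and a union bound proves success.

For failure, note first that the full identity overlap has weight exactly $1/\lambda$. All other nonempty overlaps therefore have total weight $o(1/\lambda)$.

Fix a set $U$ of $\lceil n/\log^2n\rceil$ cameras. Let $\mathcal F$ be generated by the pairs inside $V\setminus U$. For $i,j\in U$, let $\mathcal M_{ij}$ be the event that, when $ij$ is declared a weak edge, it has no depth-$T$ certificate avoiding $U\setminus\{i,j\}$. For distinct $i,j,j'\in U$, set
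$$\psi=\mathbb P(\mathcal M_{ij}\mid\mathcal F),\qquad\psi_2=\mathbb P(\mathcal M_{ij}\cap\mathcal M_{ij'}\mid\mathcal F).$$
By symmetry these do not depend on the chosen cameras.

Avoiding $U$ changes the overlap estimates by a factor $1+o(1)$, so (6) gives $\mathbb E\psi\le e^{-(1-o(1))\lambda}$. Next apply (6) to the union of the families for $ij$ and $ij'$. For a pair from different families, overlap $\phi$ contributes at most $(1+o(1))\operatorname{wt}(\phi)$. The full identity loses a further factor $\theta$, because its last side is not shared. Thus $\mathbb E\,\Xi\le(1+o(1))/(2\lambda)$, and $\mathbb E\psi_2\le e^{-(2-o(1))\lambda}$.

Given that $ij$ is weak, consider copies of depth-$T$ traces with base $ij$. Those with $m$ vertices have expected number $O(n^{m-2}p^{2m-4}\theta^{m-1})=O(x^{m-1}/D)$. Simple ones contribute at most $\lambda$, and the others contribute $O(\lambda/x)$. Those using a third camera of $U$ contribute $O(\lambda|U|/n)=o(1)$.

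Given $\mathcal F$, each copy has probability at most $\theta$, since it needs an anchor at $i$. Harris's inequality now gives $\mathbb E(-\log\psi)\le(1+o(1))\lambda$. Markov's inequality applied to $\psi$ gives $-\log\psi\ge(1-o(1))\lambda$ whp. Since $-\log\psi\ge0$, these two facts force $-\log\psi/\lambda\to1$ in probability. Hence whp
$$\psi=e^{-(1+o(1))\lambda},\qquad\psi_2\le n^{o(1)}\psi^2.$$

Let $X$ count the weak edges $ij$ inside $U$ for which $\mathcal M_{ij}$ holds. Given $\mathcal F$, its mean is whp $\mu\sim|U|^2p\psi/2=(n^2p)^{\varepsilon-o(1)}$. Disjoint pairs are conditionally independent, so its conditional variance is at most $\mu+|U|^3p^2\psi_2=o(\mu^2)$. Thus whp $X\sim\mu$.

It remains to discard the counted edges that have a certificate through a third camera of $U$. By Harris's inequality, their conditional mean is at most $\mu$ times the conditional probability of such a certificate. That probability has expectation $o(1)$. So whp some counted edge lies outside $R_T$. $\square$

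**Theorem A.12 (Adversarial pools).** There is an absolute constant $C$ such that, if
$$D\ge C\log n\qquad\text{and}\qquad\theta\ge CD^{-2/3}\log D,$$
then whp $R_T^2=E$ for $T=\lceil\log_4\log D\rceil+1$. Consequently, $T$ sweeps with the inherited refresh of order two and $\beta\ge\Delta^{-1}\log(n/\kappa_2)$ recover every admissible input. The false candidates may depend on the locations, the graph and the anchors.

*Proof.* Build a pattern from a base $ij$ of level $T$. Each edge of level $t\ge1$ receives two new positions, each joined to both its ends by edges of level $t-1$. Give each of the $2\cdot4^{T-t}$ positions created at level $t$ its own set of $n_t=\lfloor8^{t-T-1}n\rfloor$ cameras. These sets have total size at most $n/2$, so they can be disjoint and avoid $i,j$.

Choose one camera for each position. Require the level-zero edges to be anchors and all other non-base edges to be in $E$. If some choice works and $ij\in E$, then $ij\in R_T^2$.

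Two uniform choices agree at each position independently, with probability $1/n_t$. Consider a level-$t$ edge with $b$ agreeing ends. Let $Z_{b,t}$ be the expected reciprocal probability of the shared variables below it. At level zero, include the edge's own factor $1/\theta$ when it is shared. Then $Z_{2,0}=1/\theta$ and $Z_{1,0}=Z_{0,0}=1$. Also $Z_{0,t}\le Z_{1,t}$, and
$$Z_{2,t}=\Big(Z_{1,t-1}^2(1-n_t^{-1})+\frac{Z_{2,t-1}^2}{n_tp^2}\Big)^2,\qquad Z_{1,t}\le Z_{1,t-1}^4\Big(1+\frac{Z_{2,t-1}}{n_tp}\Big)^2.$$
The two choices disagree everywhere with probability $1-n^{-1+o(1)}$, and then $\Xi=0$. Hence $\mathbb E\,\Xi\le Z_{2,T}-1+n^{-1+o(1)}$.

Put $D_1=n_1p^2\ge cD/(\log D)^{3/2}$ and $\zeta_t=2Z_{2,t}/D_1^{2/3}$. For large $C$ we have $\zeta_0\le1/4$. Suppose $\zeta_u\le1/4$ for all $u<t$. Then $Z_{2,u}/(n_{u+1}p)\le n_1^{-1/3}$ for these $u$, and so
$$\log Z_{1,u}\le4^un_1^{-1/3}\le n^{-1/4}\qquad(u\le t).$$
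It follows that $Z_{2,t}\le(2+Z_{2,t-1}^2/D_1)^2$, which gives
$$\zeta_t\le\max\{32D_1^{-2/3},\ \zeta_{t-1}^4\}\le1/4.$$
By induction these bounds hold for all $t\le T$. Since $4^{T-1}\ge\log D$, we obtain $Z_{2,T-1}\le16$. The last step of the recursion gives $\mathbb E\,\Xi=O(1/D+n^{-1/4})$. For large $C$, inequality (6) bounds the failure probability of each pair by $n^{-3}$. Conclude with a union bound and Theorem A.3. $\square$

**Corollary A.13 (Complete graph).** For $p=1$, we have $\theta_c\sim\log n/n$. More precisely, let $n\theta=\log n+c$ with $c$ fixed. Whp some number of sweeps succeeds if and only if every camera meets an anchor. The probability of this tends to $\exp(-e^{-c})$.

*Proof.* Necessity is Proposition A.5. Classical results [17] give the limit probability. They also show that whp $R$ contains a triangle and is connected unless it has an isolated vertex.

Suppose $R_t$ is connected and contains a triangle. Any two cameras are joined by an even walk, so $R_{t+1}$ is connected. Cliques with at least three vertices persist. A camera adjacent to one vertex of such a clique is adjacent to all its other vertices after one step, and to the whole clique after two. The clique therefore grows to $V$. $\square$

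### A.5 Random geometric graph phase transition

Let the locations be i.i.d. from a law $\mu$ with bounded density and compact support $\Omega$. Join cameras at distance at most $r$. From the lens regularity assumption of [1], we need only the lower bound
$$\mu\big(B(y,r)\cap B(y',r)\big)\ge v_-r^3\qquad(y,y'\in\Omega,\ 0<\|y-y'\|\le r).\tag{12}$$

**Theorem A.14 (Geometric graphs).** There are $C,c>0$, depending only on $\mu$ and $v_-$, such that the following hold.

- **(a)** If $nr^3\theta\ge C\log n$, then whp $T=\lceil\log_2(2+\lceil\log_2(1/\theta)\rceil)\rceil$ sweeps succeed.
- **(b)** If $nr^3\ge C\log n$ and $nr^3\theta\le c\log n$, then whp no estimator is exact on all generic admissible inputs.

*Proof.* (a) For an edge $ij$, cover $B(y_i,r)$ by $64$ cubes of side $r/2$. Each has diameter less than $r$. By (12), one meets the lens of $i$ and $j$ in mass at least $v_-r^3/64$. Chernoff's bound shows that whp every edge lies in a clique with $m\ge v_-nr^3/200$ further cameras. Condition on such locations. An anchor path from $i$ to $j$ of length $L=2^T$ inside this clique is a certificate.

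Put $b=\lceil4\log n\rceil$ and $J=\lceil\log_2(1/\theta)\rceil$, so that $J+2\le L\le2J+4$. Define
$$b_u=b\,2^{\max\{0,\,u-(L-1-J)\}}\qquad(1\le u<L).$$
Then $b_1=b$, $b_{u+1}\le2b_u$ and $b/\theta\le b_{L-1}\le2b/\theta$. Also $\sum_u b_u\le12b/\theta$. Take $C$ so large that $m\theta\ge64b$.

Start from $S_0=\{i\}$. Successively choose $S_{u+1}$ to consist of $b_{u+1}$ unused cameras among these $m$, each with an anchor to $S_u$. At least $m/2$ cameras are always unused, and each step tests new pairs. The number available is binomial with mean at least
$$\tfrac m4\min\{1,\theta|S_u|\}\ge8b_{u+1}.$$
So each step fails with probability at most $e^{-b}\le n^{-4}$. Finally, $j$ has no anchor to $S_{L-1}$ with probability at most $(1-\theta)^{b/\theta}\le n^{-4}$. Since $L=O(\log n)$, a union bound gives $R_T=E$ whp.

(b) By (12), the density bound and Chernoff's bound, whp all degrees lie between $1$ and $C'nr^3$. Condition on such locations, and let $X$ count the cameras without anchors. For small $c$ we have $\theta\le1/2$ and $\mathbb EX\ge ne^{-2C'c\log n}\ge\sqrt n$. The events at two cameras are independent unless the cameras are adjacent, when their joint probability gains a factor $1/(1-\theta)$. Thus
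$$\operatorname{Var}X\le(1+2C'nr^3\theta)\,\mathbb EX=o\big((\mathbb EX)^2\big).$$
Whp $X>0$, and Proposition A.5 applies. Almost surely no distance equals $r$, so the small move in its proof leaves the geometric graph unchanged. $\square$

### A.6 Summary of graph scalings

In the notation $q=1-\theta$ of [1], the multi-sweep thresholds for generic admissible inputs are
$$\begin{aligned}
\text{complete graph:}&\qquad n(1-q)=\log n+O(1),\\
G(n,p):&\qquad np(1-q)\,s\big(np^2(1-q)\big)=\log n,\\
\text{3D geometric graph:}&\qquad nr^3(1-q)\asymp\log n.
\end{aligned}$$
In the setting of Lemma A.6, it suffices to take $\beta\ge\Delta^{-1}\log(Bn^6)$. For adversarial pools, Theorem A.12 needs only $\beta\ge6\Delta^{-1}\log n$.
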